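\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}

\title{Karhunen-Lo\`eve expansions and the sharp cost of\\ infinite-dimensional Bayesian inverse problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider Bayesian inverse problems on a Hilbert space with a Gaussian prior and a Lipschitz, possibly nonconvex, negative log-likelihood. For every such prior we determine, up to polynomial factors, how many likelihood evaluations the best algorithm needs to compute a MAP estimator, a posterior sample, or the evidence. The answers are explicit formulas in the Karhunen-Lo\`eve eigenvalues, and they give the exact constant in the exponent of the cost. They are attained by algorithms that work on the leading Karhunen-Lo\`eve coefficients.
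\end{abstract}

\section{Introduction}
Inverse problems in which the unknown is a function occur in tomography, groundwater modelling and many other fields. In the Bayesian approach~\cite{stuart} one chooses a prior, most often a Gaussian one, and computes a maximum a posteriori (MAP) estimator or samples from the posterior. Each evaluation of the likelihood requires a solution of the forward problem, so the number of evaluations is the natural measure of cost.

These computations are usually made finite-dimensional by keeping the leading terms of the Karhunen-Lo\`eve (K-L) expansion of the prior~\cite{marzouk}. Li~\cite{li} proved that, when the negative log-likelihood is Lipschitz, the error made in truncating a MAP estimator is controlled by the first omitted eigenvalue. Error bounds for dimension-reduced posteriors are given in~\cite{zahm}. Such results tell us how many modes are enough. They do not tell us what it costs to solve the reduced problem, which is in general nonconvex, or whether some other method could be much cheaper.

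The cost of particular methods is studied in~\cite{agapiou,hoang}. Optimal rates over all algorithms are known in fixed dimension, with dimension-dependent constants, for global optimization~\cite{novak} and for sampling~\cite{holz}. He and Zhang~\cite{he} determine the cost of sampling smooth non-log-concave densities up to a constant factor in the exponent. In our problem the number of relevant modes is typically comparable to the logarithm of the cost, so losing a constant factor per mode changes the cost by a power. The closest result is due to Vence-Nogueira~\cite{vence}: sampling a standard Gaussian measure tilted by an $a$-Lipschitz log-weight costs $\Theta(ae^{a^2/8})$ evaluations, in the worst case over all dimensions. For a Lipschitz constant $L$ and K-L eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, this gives the exponent $L^2\lambda_1/8$, which does not reflect the decay of the eigenvalues.

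In this paper we find the cost for every spectrum. Up to polynomial factors, computing a MAP estimator to tolerance $\eps$ takes
\begin{equation}\label{e:Pi}
\Pi=\prod_{k\ge1}\max\Big\{1,\frac{L^2\lambda_k}{2\eps}\Big\}
\end{equation}
evaluations (Theorem~\ref{th:map}). Drawing a posterior sample, or estimating the evidence, takes $e^{\Gamma}$ evaluations (Theorem~\ref{th:post}), where
\begin{equation}\label{e:Gamma}
\Gamma=\sup_{0<\beta<1}\ \min_{\theta>0}\ \bigg\{\frac{\beta(1-\beta)\theta}{2}+\sum_{k:\,L^2\lambda_k>\theta}\kl\Big(\beta,\frac{\beta\theta}{L^2\lambda_k}\Big)\bigg\}
\end{equation}
and $\kl(\beta,q)=\beta\log\frac\beta q+(1-\beta)\log\frac{1-\beta}{1-q}$. The lower bounds hold for all adaptive randomized algorithms, even if derivatives are available. The upper bounds are attained by K-L methods.

Our sampler has the same outline as the mixture method of~\cite[Section~2]{vence}: a Markov chain runs on a mixture that contains the target, its output is labelled by mixture component, and it is analysed with the Knothe coupling. The new ingredient is a curved transport path through priors whose leading K-L variances are inflated. The lower bounds hide a peak in a base function. This is a classical method~\cite{novak}, and the benefit of flattening the base density was observed in~\cite{he}. What is new is an anisotropic random family of peaks that loses nothing in the exponent and serves both problems.

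\section{Problem setup}
Let $X$ be an infinite-dimensional separable Hilbert space. The prior $\mu_0$ is a centred Gaussian measure on $X$, whose covariance operator $Q$ is injective and of trace class. Its Cameron-Martin space is $E=Q^{1/2}(X)$, with norm $\|u\|_E=\|Q^{-1/2}u\|_X$. We assume that the potential $\Phi$, that is, the negative log-likelihood, satisfies
\begin{equation}\label{e:lip}
|\Phi(u)-\Phi(u')|\le L\|u-u'\|_X\qquad(u,u'\in X).
\end{equation}
The posterior $\mu$ and the evidence $Z$ are given by
\[
\frac{d\mu}{d\mu_0}(u)=\frac1Z e^{-\Phi(u)},\qquad Z=\int_X e^{-\Phi}\,d\mu_0 .
\]
As in~\cite{dashti,li}, the MAP estimators are the minimizers over $E$ of
\[
I(u)=\Phi(u)+\tfrac12\|u\|_E^2 .
\]
(The factor $\frac12$ is absent in~\cite{li}.) Minimizers exist, because $I$ is coercive on $E$ and $E$ embeds compactly in $X$.

An \emph{algorithm} knows $Q$ and $L$ and may evaluate $\Phi$ at no more than $N$ points of $X$. Each point, and the output, may depend measurably on the earlier answers and on internal randomness. For $\eps>0$ and $0<\delta\le\frac13$ we define three costs. Each is the least $N$ for which some algorithm performs the stated task for every $\Phi$ satisfying Eq.~\eqref{e:lip}.
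\begin{itemize}
\item $N_{\rm map}(\eps)$: return $\hat u\in E$ such that $I(\hat u)\le\min I+\eps$ with probability at least $\frac23$.
\item $N_{\rm samp}(\delta)$: return a point whose law is within $\delta$ of $\mu$ in total variation.
\item $N_{\rm ev}(\delta)$: return $\hat Z$ such that $|\hat Z/Z-1|\le\delta$ with probability at least $1-\delta$.
\end{itemize}
Our algorithms use only values of $\Phi$. Our lower bounds remain valid if an evaluation at $u$ returns any information determined by the germ of $\Phi$ at $u$, such as all derivatives that exist there.

Throughout, $K$ denotes an absolute constant that may change from line to line, and $r_\pm=\max\{\pm r,0\}$. We write $\gamma$ for the standard Gaussian measure on a Euclidean space. A measure on such a space and its density are denoted by the same letter.

\section{Karhunen-Lo\`eve representation}
Let $\{e_k\}$ be an orthonormal basis of $X$ with $Qe_k=\lambda_ke_k$ and $\lambda_1\ge\lambda_2\ge\dots>0$, and let $X_n$ be the span of $e_1,\dots,e_n$. We write $u=\sum_k\sqrt{\lambda_k}\,x_ke_k$ and call the $x_k$ the K-L coefficients of $u$. Set
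\[
a_k=L\sqrt{\lambda_k},\qquad A=\diag(a_k),\qquad S=2+L^2\tr Q .
\]
We call $f:\R^n\to\R$ \emph{admissible} if $|f(x)-f(x')|\le|A(x-x')|$ for all $x,x'$. If $\Phi$ satisfies Eq.~\eqref{e:lip}, then $-\Phi$ is an admissible function of the first $n$ coefficients when the others are fixed. Conversely, an admissible $f$ defines a potential $\Phi(u)=-f(x_1,\dots,x_n)$ satisfying Eq.~\eqref{e:lip}, and we then speak of running an algorithm on $f$. We will repeatedly use
\begin{equation}\label{e:young}
|Av|=\inf_{t>0}\Big\{\frac t2+\frac{|Av|^2}{2t}\Big\}.
\end{equation}

We start by constructing a random admissible peak that is unlikely to be seen at any given point.

\begin{lemma}\label{lm:peak}
Let $n\ge1$, $t>0$ and $w_1,\dots,w_n\ge0$. Put $p_k=(a_k^2w_k+t)^{-1}$ and $\alpha=2\sum_{k\le n}p_k$. For $x,\zeta\in\R^n$ let
\[
h(x)=\sum_{k\le n}\frac{x_k^2}{2(1+w_k)},\qquad
g_\zeta(x)=\sup_{s>0}\Big\{h(\zeta)-\frac s2-\sum_{k\le n}\frac{(x_k-\zeta_k)^2}{2(w_k+s/a_k^2)}\Big\}.
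\]
Then every $g_\zeta$ is admissible, and there is a bounded random vector $\zeta$ such that, for all $x\in\R^n$ and $H\in\R$,
\begin{equation}\label{e:PH}
\Pb\big(g_\zeta(x)\ge h(x)-H\big)\le P_H:=K\sqrt n\;e^{\alpha(H-t/2)}\prod_{k\le n}\frac{w_k+t/a_k^2}{1+w_k}.
\end{equation}
\end{lemma}

\begin{proof}
For $w\ge0$ and $c>0$ we have $v^2/(w+c)=\min_r\{r^2+(v-\sqrt w\,r)^2/c\}$. With Eq.~\eqref{e:young} this gives
\[
g_\zeta(x)=\sup_{r\in\R^n}\big\{h(\zeta)-\tfrac12|r|^2-|A(x-\zeta-\diag(\sqrt{w_k})\,r)|\big\},
\]
so $g_\zeta$ is admissible.

We now choose the law of $\zeta$. Write $R_k=1+w_k$, $W_k(s)=w_k+s/a_k^2$, $W_k=W_k(t)$, and
\[
B_s(\zeta)=\sum_k\frac{\zeta_k^2}{2(R_k+W_k(s))},\qquad p_k'=\frac1{a_k^2(R_k+W_k)},\qquad \sigma^2=\sum_kp_k^2 .
\]
Note that $p_k=1/(a_k^2W_k)>p_k'$. First let $\zeta$ be Gaussian, with density proportional to $\exp(\alpha B_t-\alpha h)$. Its coordinates are independent, with variances $R_k(R_k+W_k)/(\alpha W_k)$. Hence
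\[
b:=-\alpha\,\partial_sB_s(\zeta)\big|_{s=t}=\tfrac12\sum_k(p_k-p_k')\xi_k^2,
\]
where the $\xi_k$ are independent standard normal variables. The variable $Y=b-\Ex b$ satisfies $\Ex Y^2\le\sigma^2/2$ and $\Ex Y^4\le15(\Ex Y^2)^2$. By H\"older's inequality and the Cauchy-Schwarz inequality,
\[
\tfrac1{15}\Ex Y^2\le(\Ex|Y|)^2=4(\Ex Y_-)^2\le4\,\Ex Y^2\;\Pb(Y\le0).
\]
Chebyshev's inequality gives $\Pb(Y<-8\sigma)\le\frac1{128}$. So the event $\Omega=\{-8\sigma\le Y\le0\}$ has probability at least $\frac1{60}-\frac1{128}>\frac1{120}$, and $\zeta$ is bounded on it. The required law is that of $\zeta$ conditioned on $\Omega$.

Fix $s>0$, put $\Delta=s-t$, and let $g_{\zeta,s}(x)$ be the expression under the supremum in the statement. Since $B_s$ is convex in $s$, on $\Omega$ we have
\[
\alpha B_t\le\alpha B_s+\Delta\,b\le\alpha B_s+\Delta\,\Ex b+8\sigma\Delta_- .
\]
We insert this in the Gaussian density of $\zeta$ and integrate each coordinate using
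\[
\int_\R\exp\Big(\frac{\alpha\zeta^2}{2(R+W)}-\frac{\alpha(x-\zeta)^2}{2W}\Big)d\zeta
=\Big(\frac{2\pi W(R+W)}{\alpha R}\Big)^{1/2}e^{\alpha x^2/(2R)},
\]
with $R=R_k$ and $W=W_k(s)$. The result is
\[
\Ex\big[e^{\alpha(g_{\zeta,s}(x)-h(x))}1_\Omega\big]
\le e^{-\alpha s/2+\Delta\Ex b+8\sigma\Delta_-}\prod_k\frac{W_k}{R_k}\sqrt{(1+p_k\Delta)(1+p_k'\Delta)} .
\]
We have $\log(1+p_k'\Delta)\le p_k'\Delta$, and $\log(1+z)\le z-z^2/(2+2z_+)$ for $z=p_k\Delta>-1$. The terms linear in $\Delta$ then cancel, because $\alpha/2=\sum_kp_k=\Ex b+\frac12\sum_k(p_k+p_k')$. Since $p_k\le\sigma$, the right side is at most
\[
\psi(\sigma\Delta)\,e^{-\alpha t/2}\prod_k\frac{W_k}{R_k},\qquad\text{where }\psi(r)=\exp\Big(8r_--\frac{r^2}{4+4r_+}\Big).
\]
The function $\psi$ is integrable on $\R$.

It remains to take the supremum over $s$. For $s\ge s_0$ we have $g_{\zeta,s}\ge g_{\zeta,s_0}-(s-s_0)/2$, and therefore $e^{\alpha g_\zeta}\le\frac\alpha2\int_0^\infty e^{\alpha g_{\zeta,s}}ds$. It follows that
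\[
\Ex\big[e^{\alpha(g_\zeta(x)-h(x))}\,\big|\,\Omega\big]\le K\,\frac{\alpha}{2\sigma}\,e^{-\alpha t/2}\prod_k\frac{W_k}{R_k}.
\]
Finally $\alpha/2\le\sqrt n\,\sigma$, and Markov's inequality gives Eq.~\eqref{e:PH}.
\end{proof}

The following proposition turns the lemma into a statement about algorithms.

\begin{proposition}\label{pr:hide}
In the setting of Lemma~\ref{lm:peak}, fix $H$ and define
\[
f_0(x)=\min_{x'\in\R^n}\{h(x')-H+|A(x-x')|\},\qquad f_\zeta=\max\{f_0,g_\zeta\},\qquad U_\zeta=\{g_\zeta\ge f_0\}.
\]
Then $f_0$ and $f_\zeta$ are admissible, and $f_\zeta=f_0\le h-H$ outside $U_\zeta$. Run an algorithm with $N$ evaluations on $f_0$ and on $f_\zeta$, with the same internal randomness, independent of $\zeta$. Except with probability $(N+1)P_H$, the two outputs coincide and, if they are points of $X$, their vector of first $n$ coefficients lies outside $U_\zeta$.
\end{proposition}

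\begin{proof}
The first assertion follows from the definitions. Fix $x$, and let $x'$ attain the minimum defining $f_0(x)$. If $x\in U_\zeta$, then
\[
g_\zeta(x')\ge g_\zeta(x)-|A(x-x')|\ge h(x')-H .
\]
As $x'$ does not depend on $\zeta$, we get $\Pb(x\in U_\zeta)\le P_H$. The evaluation points and the output of the run on $f_0$ are independent of $\zeta$, so they all avoid $U_\zeta$ except with probability $(N+1)P_H$. The two functions agree on the open complement of $U_\zeta$, so on this event the runs are identical.
\end{proof}

These examples can be realized by ordinary inverse problems. As $\zeta$ is bounded, all the $g_\zeta$ lie strictly below some constant $B$. Replacing $f_0$ by $\min\{f_0,B\}$ changes neither $U_\zeta$ nor the conclusions of the proposition. After adding $B+\frac12$, each potential has the form $\Phi=\frac12G^2$ with $G$ bounded and $L$-Lipschitz. It therefore arises from one scalar observation of $G(u)$ with standard Gaussian noise.

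\section{The MAP estimator}
Let $x\in\ell^2$ be the coefficient sequence of a MAP estimator $u$, and let $y\in\ell^2$ be that of another point $u'\in E$. Then
\begin{equation}\label{e:compare}
I(u')-I(u)\le|A(x-y)|+\tfrac12|y|^2-\tfrac12|x|^2 .
\end{equation}
If $u'$ is the projection of $u$ on $X_n$, the right side is at most $a_{n+1}|x-y|-\frac12|x-y|^2\le\frac12L^2\lambda_{n+1}$. Up to the constant, this is the estimate of~\cite{li} for the minimal value. It allows us to discard the modes with $L^2\lambda_k\le2\eps$. Our first main result says that each remaining mode multiplies the cost by $L^2\lambda_k/(2\eps)$.

\begin{theorem}\label{th:map}
Let $0<\eps<L^2\lambda_1/2$, let $m=\#\{k:L^2\lambda_k>\eps\}$, and let $\Pi$ be given by Eq.~\eqref{e:Pi}. Then
\[
\frac{\Pi}{K\sqrt m}\ \le\ N_{\rm map}(\eps)+1\ \le\ Km\log\Big(\frac{mL^2\lambda_1}{\eps}\Big)\,\Pi .
\]
The upper bound is attained by a nonadaptive random search in the K-L subspace $X_m$.
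\end{theorem}

\begin{proof}
\emph{Lower bound.} Apply Proposition~\ref{pr:hide} with $n=\#\{k:a_k^2>2\eps\}$, $w_k=0$, $t=2\eps$ and $H>\eps$. Here $h(x)=\frac12|x|^2$ and $P_H=K\sqrt n\,e^{\alpha(H-\eps)}/\Pi$. For the potential defined by $f_\zeta$ we have $\min I\le h(\zeta)-g_\zeta(\zeta)=0$. At a point whose vector of first $n$ coefficients lies outside $U_\zeta$ we have $I\ge h-f_0\ge H>\eps$. A successful algorithm must therefore satisfy $(N+1)P_H\ge\frac23$. Now let $H\downarrow\eps$ and use $n\le m$.

\emph{Upper bound.} Let $x$ be the coefficient sequence of a minimizer $u$. From $I(u)\le I(0)$ we get $|x|\le2a_1$. Put
\[
t=\frac{2\eps m}{m+1},\qquad c_k=\Big(1+\frac1m\Big)\max\Big\{1,\frac{a_k^2}{2\eps}\Big\}\quad(k\le m),\qquad C=\diag(c_1,\dots,c_m).
\]
Then $\det C\le e\Pi$. Also $a_k^2/t\le c_k$ for $k\le m$, and $a_k^2/t\le1$ for $k>m$.

For $v\in\R^m$ let $u_v\in X_m$ have coefficients $y_k=\sqrt{c_k-1}\,v_k$. Define $z\in\R^m$ by $z_k=\sqrt{c_k-1}\,x_k$. Expanding the squares shows that
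\[
c_k(x_k-y_k)^2+y_k^2-x_k^2=(c_kv_k-z_k)^2-v_k^2 .
\]
When Eq.~\eqref{e:young} is inserted in Eq.~\eqref{e:compare}, the modes $k>m$ contribute nonpositive terms. Hence
\begin{equation}\label{e:cone}
I(u_v)-I(u)\le\eps-\frac{\eps}{m+1}+\frac12\big(|Cv-z|^2-|v|^2\big).
\end{equation}
Set $r_1=\sqrt{2\eps/(m+1)}$ and $r_2=2a_1\sqrt{c_1}$, so that $|z|\le r_2$. The algorithm evaluates $I(u_v)$ at $v=0$ and at independent random vectors $v$, and returns the best point. The random vectors have density proportional to $|v|^{-m}$ on the annulus $r_1/(4c_1)\le|v|\le2mr_2$. The normalizing constant is the area of the unit sphere times
\[
\ell=\log(8mc_1r_2/r_1)\le K\log(ma_1^2/\eps).
\]

If $|z|\le r_1$, then $v=0$ succeeds by Eq.~\eqref{e:cone}. Otherwise it suffices to find $v$ with $|Cv-z|\le|v|$. Write $v=C^{-1}(z+r\omega)$ with $r\ge0$ and $|\omega|=1$, so that the condition reads $r\le|v|$. For fixed $\omega$, the map $r\mapsto|v|$ is a contraction of $[0,\infty)$ with constant $m/(m+1)$. Its fixed point $r_*$ satisfies
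\[
\frac{|z|}{c_1}-r_*\le r_*\le\frac m{m+1}(|z|+r_*),\qquad\text{and so}\qquad\frac{|z|}{2c_1}\le r_*\le m|z| .
\]
For $(1-\frac1{2m})r_*\le r\le r_*$, the contraction property gives $r\le|v|\le(1+\frac1{2m})r_*$. Such a vector $v$ succeeds and lies in the annulus. Moreover,
\[
\int_{(1-1/(2m))r_*}^{r_*}\frac{r^{m-1}}{|v|^m}\,dr\ \ge\ \frac1{2m}\,\frac{(1-\frac1{2m})^{m-1}}{(1+\frac1{2m})^{m}}\ \ge\ \frac1{2em}.
\]
Integrating over $\omega$, we find that each random trial succeeds with probability at least $(2em\ell\det C)^{-1}$. Thus $Km\ell\,\Pi$ trials are enough.
\end{proof}

The upper bound also covers nonnegative potentials that are only locally Lipschitz, as in~\cite{li}. Let $L$ be a Lipschitz constant of $\Phi$ on the closed ball of radius $\sqrt{2\lambda_1(\Phi(0)+\eps)}$ in $X$, and compose $\Phi$ with the metric projection on this ball. The new potential satisfies Eq.~\eqref{e:lip}. The old and new functionals agree on the ball and exceed $\Phi(0)+\eps$ outside it, so they have the same $\eps$-minimizers.

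\section{The posterior measure}
Let $F(\beta,\theta)$ be the expression in braces in Eq.~\eqref{e:Gamma}. For $0<\beta<1$ and $\theta>0$ put
\begin{equation}\label{e:qtau}
q_k=\beta\min\Big\{1,\frac\theta{a_k^2}\Big\},\qquad
\tau_k=1+\frac{(a_k^2/\theta-1)_+}{1-\beta}=\frac{\beta(1-q_k)}{(1-\beta)q_k},
\end{equation}
so that $F=\frac12\beta(1-\beta)\theta+\sum_k\kl(\beta,q_k)$. The function $\kl(\beta,\cdot)$ is convex, and
\begin{equation}\label{e:dkl}
q\,\partial_q\kl(\beta,q)=-\frac{\beta-q}{1-q}.
\end{equation}
Hence $F(\beta,\cdot)$ is convex and continuously differentiable, and its sum term is nonincreasing. It tends to infinity at both ends of $(0,\infty)$, and its minimizers lie below $a_1^2$. Taking $\theta=a_1^2$ shows that $0\le\Gamma\le a_1^2/8$.

Let $f$ be admissible on $\R^d$, and let $\mu_f$ be the probability measure proportional to $e^f\gamma$. We use the Knothe map $T$ from $\gamma$ to $\mu_f$~\cite{knothe}, which matches the conditional quantiles of the coordinates one after another. Its component $T_k(\xi)$ depends only on $\xi_1,\dots,\xi_k$. The conditional densities are continuous and positive, so $T_k$ is an increasing $C^1$ diffeomorphism of $\R$ in the variable $\xi_k$, and
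\begin{equation}\label{e:knothe}
\gamma(\xi)=\mu_f(T(\xi))\prod_{k\le d}\partial_kT_k(\xi).
\end{equation}
The next lemma follows the transport proof of the Pr\'ekopa-Leindler inequality. The case without inflation, in which all $\tau_k=1$, is essentially the estimate in~\cite[Section~2.2]{vence}.

\begin{lemma}\label{lm:bridge}
Let $\xi\sim\gamma$, let $\nu=N(0,\diag(\tau_1,\dots,\tau_d))$, and define a random vector $Y$ by
\[
Y_k=(1-q_k)T_k(\xi)+q_k\sqrt{\tau_k}\,\xi_k .
\]
Then $Y$ has a density bounded by $e^{F(\beta,\theta)}\mu_f^{1-\beta}\nu^{\beta}$.
\end{lemma}

\begin{proof}
Write $\alpha=1-\beta$, $x=T(\xi)$, $v_k=\sqrt{\tau_k}\,\xi_k$ and $y_k=(1-q_k)x_k+q_kv_k$. The map $\xi\mapsto y$ is again triangular and increasing. By the weighted inequality of arithmetic and geometric means, its diagonal derivatives satisfy
\[
(1-q_k)\partial_kT_k+q_k\sqrt{\tau_k}\ \ge\ e^{-\kl(\beta,q_k)}(\partial_kT_k)^\alpha\,\tau_k^{\beta/2}.
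\]
We change variables one coordinate at a time and use Eq.~\eqref{e:knothe}. The density of $Y$ at $y$ is then at most $\exp(\sum_k\kl(\beta,q_k))\,\mu_f(x)^\alpha\nu(v)^\beta$. Since $\beta/\tau_k=\alpha q_k/(1-q_k)$, we have the identity
\[
\alpha x_k^2+\frac{\beta v_k^2}{\tau_k}=\alpha y_k^2+\frac{\beta y_k^2}{\tau_k}+\frac{\alpha(x_k-y_k)^2}{q_k}.
\]
Therefore
\[
\log\frac{\mu_f(x)^\alpha\nu(v)^\beta}{\mu_f(y)^\alpha\nu(y)^\beta}
=\alpha\Big(f(x)-f(y)-\sum_k\frac{(x_k-y_k)^2}{2q_k}\Big)\le\frac{\alpha\beta\theta}2 .
\]
The last step uses $1/q_k\ge a_k^2/(\beta\theta)$ and Eq.~\eqref{e:young}.
\end{proof}

By varying $\beta$ and $\theta$ together we can move $\mu_f$ to $\gamma$ while keeping the factor $e^F$ of order $e^\Gamma$.

\begin{lemma}\label{lm:path}
Let $0<\rho<1$. There are $M\le S^K/\rho$ and centred Gaussian measures $\nu_0,\dots,\nu_M$ on $\R^d$, with diagonal covariances and variances in $[1,S^2]$, that have the following property. For every admissible $f$ there are random vectors $Y^0\sim\mu_f,\,Y^1,\dots,Y^M\sim\gamma$ such that $Y^j$ has a density bounded by $e^{\Gamma+1}(\mu_f+\nu_j)$, and
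\[
|Y^j|_\infty\le S\,(|Y^0|+|Y^M|),\qquad|Y^{j+1}-Y^j|_\infty\le\rho\,(|Y^0|+|Y^M|).
\]
\end{lemma}

\begin{proof}
Consider the rectangle $0\le\beta\le1-1/S$, $1\le\theta\le S$, together with the segment $1-1/S\le\beta\le1$, $\theta=S$. On the segment we have $\tau_k=1$, $q_k=\beta$ and $F\le\frac12$. All quantities extend continuously to $\beta=0$, where $Y=T(\xi)$, and to the point $(1,S)$, where $Y=\xi$. Lemma~\ref{lm:bridge} holds trivially at these points.

On the rectangle we have $1\le\tau_k\le S^2$, and at most $S$ terms of the sum in $F$ are nonzero. Each has the form $-\beta\log r+(1-\beta)\log\frac{1-\beta}{1-\beta r}$ with $r=\theta/a_k^2\in[1/S,1]$. Thus $F$, $q_k$ and $q_k\sqrt{\tau_k}$ are $S^K$-Lipschitz functions of $(\beta,\theta)$ there.

Choose $0=\beta_0<\dots<\beta_l=1-1/S$, with $l\le S^K$, so that $F(\cdot,\theta)$ varies by at most $\frac12$ on each subinterval. Let $\theta_i$ minimize $F(\beta_i,\cdot)$ over $[1,S]$. Raising $\theta$ to $1$ increases $F$ by at most $\frac18$, so $F(\beta_i,\theta_i)\le\Gamma+\frac18$. Follow the polygonal path
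\[
(\beta_0,\theta_0),\ (\beta_1,\theta_0),\ (\beta_1,\theta_1),\ \dots,\ (\beta_l,\theta_l),\ (\beta_l,S),\ (1,S).
\]
We have $F\le\Gamma+1$ on the pieces where $\theta$ is constant and at all vertices. By convexity in $\theta$, the same bound holds on the other pieces. The path has length at most $S^K$ and does not depend on $f$. Divide it into $M\le S^K/\rho$ steps, along each of which every $q_k$ and $q_k\sqrt{\tau_k}$ changes by at most $\rho$. Apply Lemma~\ref{lm:bridge} at the division points, with the same $\xi$, and use $\mu_f^{1-\beta}\nu^\beta\le\mu_f+\nu$.
\end{proof}

We can now state our second main result.

\begin{theorem}\label{th:post}
Let $0<\delta\le\frac13$, let $S=2+L^2\tr Q$, and let $\Gamma$ be given by Eq.~\eqref{e:Gamma}. Both $N=N_{\rm samp}(\delta)$ and $N=N_{\rm ev}(\delta)$ satisfy
\[
\frac{e^{\Gamma}}{K\sqrt S}\ \le\ N+1\ \le\ \Big(\frac S\delta\Big)^{K}e^{\Gamma}.
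\]
The upper bound is attained by a Metropolis method on the first $O(S/\delta^3)$ K-L coefficients, the remaining coefficients being drawn once from the prior.
\end{theorem}

\begin{proof}[Proof of the lower bound]
If $a_1<1$, then $\Gamma\le\frac18$ and there is nothing to prove, so assume $a_1\ge1$. Fix $\beta\in(0,1)$, let $\theta$ minimize $F(\beta,\cdot)$, and put $n=\#\{k:a_k^2>\theta\}\ge1$. By Eq.~\eqref{e:dkl},
\begin{equation}\label{e:stat}
\frac{\beta(1-\beta)\theta}2=\sum_{k\le n}\frac{\beta-q_k}{1-q_k}.
\end{equation}
Keeping only the first term gives $\theta/2\ge1-\theta/a_1^2$. Hence $\theta\ge\frac23$ and $n\le\frac32S$.

Apply Proposition~\ref{pr:hide} with
\[
t=\beta\theta,\qquad w_k=\frac1{\tau_k-1}=\frac{(1-\beta)q_k}{\beta-q_k},\qquad H=\log5+\sum_{k\le n}\log\tau_k .
\]
Since $t/a_k^2=q_k$, we find
\[
p_k=\frac{\beta-q_k}{t(1-q_k)},\qquad\frac{w_k+t/a_k^2}{1+w_k}=\frac{q_k}\beta .
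\]
So Eq.~\eqref{e:stat} says exactly that the number $\alpha$ of Lemma~\ref{lm:peak} equals $1-\beta$. By Eq.~\eqref{e:qtau} we have $\tau_k^{1-\beta}q_k/\beta=e^{-\kl(\beta,q_k)}$, and therefore
\[
P_H\le K\sqrt S\,e^{-F(\beta,\theta)} .
\]

Let $Z_0$ and $Z_\zeta$ be the evidences for $f_0$ and $f_\zeta$. Letting $s\to0$ in the definition of $g_\zeta$, we obtain
\[
Z_\zeta\ge\int\exp\Big(h(\zeta)-\sum_{k\le n}\frac{(x_k-\zeta_k)^2}{2w_k}\Big)\gamma(dx)=\prod_{k\le n}\tau_k^{-1/2}.
\]
On the other hand,
\[
Z_0\le\int e^{h-H}d\gamma=e^{-H}\prod_{k\le n}\tau_k^{1/2}=\frac15\prod_{k\le n}\tau_k^{-1/2}.
\]
Thus $Z_\zeta\ge5Z_0$, and the posterior for $f_\zeta$ gives mass at least $\frac45$ to $U_\zeta$. A correct sampler run on $f_\zeta$ must land in $U_\zeta$ with probability at least $\frac45-\frac13>\frac13$. A correct estimator of the evidence must return different values on $f_0$ and $f_\zeta$ with probability at least $\frac13$. In both cases $(N+1)P_H\ge\frac13$. Taking the supremum over $\beta$ finishes the proof.
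\end{proof}

\begin{proof}[Proof of the upper bound]
Put $\delta_1=\delta/100$. We use Gaussian concentration in the following form~\cite{ledoux}: if $u$ is Gaussian with covariance $Q'$ on a Hilbert space and $\psi$ is $L$-Lipschitz, then
\begin{equation}\label{e:conc}
\Ex\exp\big(s(\psi(u)-\Ex\psi(u))\big)\le\exp\big(s^2L^2\|Q'\|/2\big)\qquad(s\in\R).
\end{equation}

\emph{Step 1: K-L reduction.} Let $d=\lceil S/\delta_1^3\rceil$, so that $a_{d+1}^2\le\delta_1^3$. Draw the component $u'$ of $u$ orthogonal to $X_d$ from the prior, and set
\[
f(x)=\Phi(u')-\Phi\Big(u'+\sum_{k\le d}\sqrt{\lambda_k}\,x_ke_k\Big),\qquad Z_f=\int e^fd\gamma,\qquad Z(u')=e^{-\Phi(u')}Z_f .
\]
The function $\log Z(u')$ is $L$-Lipschitz, and $\Ex Z(u')=Z$. By Eq.~\eqref{e:conc} and Jensen's inequality,
\[
\Ex\big(Z(u')/Z-1\big)^2\le e^{2a_{d+1}^2}-1\le3\delta_1^3 .
\]
So $|Z(u')/Z-1|\le\delta_1$ except with probability $3\delta_1$. Also, $Z(u')/Z$ is the density of the posterior law of $u'$ with respect to its prior law, so these two laws are within $\delta_1$ in total variation. Given $u'$, the posterior law of the first $d$ coefficients is $\mu_f$. It remains to sample $\mu_f$ and to estimate $Z_f$.

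The function $f$ is admissible and $f(0)=0$. Hence $|\int f\,d\gamma|\le\sqrt S$, and $|\log Z_f|\le2S$ by Jensen's inequality and Eq.~\eqref{e:conc}. Integration by parts gives $\int|x|^2d\mu_f=d+\int x\cdot\nabla f\,d\mu_f$. As $|\nabla f|\le a_1$, it follows that $\int|x|^2d\mu_f\le2d+S$.

\emph{Step 2: the chain.} Put
\[
R=\frac{\sqrt{8d}}{\delta_1},\qquad\eta=\frac{\delta_1}{dSR},\qquad\rho=\frac\eta{2dR}.
\]
Take $M$, $\nu_j$ and $Y^j$ from Lemma~\ref{lm:path}, and let $\bar\nu=M^{-1}\sum_{j<M}\nu_j$. Both $d$ and $M$ are at most $(S/\delta)^K$. The measure $\bar\nu$ is known to the algorithm, and the $Y^j$ are used only in the analysis.

For $v\in\eta\mathbb Z^d$ let $B_v=v+[0,\eta)^d$, and write $[x]=v$ if $x\in B_v$. Define
\[
\tilde Z=\sum_ve^{f(v)}\gamma(B_v),\qquad\tilde\mu(v)=e^{f(v)}\gamma(B_v)/\tilde Z .
\]
Since $|f(x)-f([x])|\le\eta\sqrt S\le\delta_1$, we have $|\log(\tilde Z/Z_f)|\le\delta_1$. If we draw $v$ from $\tilde\mu$ and then a point from $\gamma$ conditioned on $B_v$, the resulting density is within a factor $e^{\pm2\delta_1}$ of $\mu_f$.

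For a parameter $s>0$ consider the weights
\begin{equation}\label{e:mix}
\pi(v)=s\,e^{f(v)}\gamma(B_v)+\gamma(B_v)+\bar\nu(B_v).
\end{equation}
Their total mass is $z+2$, where $z=s\tilde Z$. We assume for now that $z\le2$. The chain stays in place with probability $\frac12$. With probability $\frac14$ it proposes a uniformly chosen lattice neighbour, and with probability $\frac14$ it proposes an independent point with law $v\mapsto\gamma(B_v)$. Each kind of proposal is accepted by its own Metropolis-Hastings rule for $\pi$. A step costs at most one evaluation of $\Phi$.

The transition operator $P$ is self-adjoint on $\ell^2(\pi)$, with spectrum in $[0,1]$. Since $\pi(v)\ge\gamma(B_v)$, its Dirichlet form $\mathcal E(\phi)=\langle\phi,\phi-P\phi\rangle_\pi$ satisfies
\begin{equation}\label{e:dir}
\mathcal E(\phi)\ge\frac1{8d}\sum_{\{v,v'\}}\min\{\pi(v),\pi(v')\}\,(\phi(v)-\phi(v'))^2+\frac14\Var\phi([Y^M]),
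\end{equation}
where the sum is over lattice edges.

Start the chain from the law $v\mapsto\gamma(B_v)$ and run it for $N_0$ steps. The final law is $\phi\pi$, where $\phi=P^{N_0}\phi_0$ and $\phi_0(v)=\gamma(B_v)/\pi(v)$. We have $0\le\phi\le1$ and $\|\phi_0\|_\pi^2\le\langle\phi_0,1\rangle_\pi=1$. The spectral theorem gives
\begin{equation}\label{e:energy}
\mathcal E(\phi)\le\frac1{2N_0},\qquad\bar\phi:=\Ex\phi([Y^M])=\langle\phi_0,P^{N_0}\phi_0\rangle_\pi\ge\frac1{z+2}\ge\frac14 .
\end{equation}

\emph{Step 3: $\phi$ is nearly constant under $\tilde\mu$.} We use the method of random paths~\cite{sinclair}. Let $\Omega=\{|Y^0|+|Y^M|\le R\}$. The moment bound of Step~1 gives $\Ex(|Y^0|+|Y^M|)^2\le8d$, so $\Pb(\Omega^c)\le\delta_1^2$. On $\Omega$ we have $|Y^j|_\infty\le SR$ and $|Y^{j+1}-Y^j|_\infty\le\eta/(2d)$. Change $Y^j$ into $Y^{j+1}$ one coordinate at a time. The cells visited form a lattice path with at most $d$ edges, all distinct. Joining these paths for $j<M$ gives a path from $[Y^0]$ to $[Y^M]$ with at most $Md$ edges.

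Let $B_v^+$ be the set of points within $\eta/(2d)$ of $B_v$ in the maximum norm. If the $j$th path visits $v$, then $Y^j\in B_v^+$. This cube has side at most $2\eta$ and volume at most $e\eta^d$. If it meets $\{|x|_\infty\le SR\}$, the partial derivatives of $\log\mu_f$ and $\log\nu_j$ are bounded by $3SR$ on it, so these functions vary by at most $6\eta dSR\le1$ there. By Lemma~\ref{lm:path}, the expected number of uses of an edge $\{v,v'\}$ on $\Omega$ is therefore at most
\[
\sum_{j<M}e^{\Gamma+3}(\mu_f+\nu_j)(B_v)=e^{\Gamma+3}M(\mu_f+\bar\nu)(B_v)\le Ke^\Gamma M\,\frac{\pi(v)}z .
\]
The same bound holds with $v'$ in place of $v$. The Cauchy-Schwarz inequality along the path, with Eqs.~\eqref{e:dir} and~\eqref{e:energy}, now yields
\[
z\,\Ex\big[(\phi([Y^0])-\phi([Y^M]))^2\,1_\Omega\big]\le\frac{KM^2d^2e^\Gamma}{N_0},\qquad\Var\phi([Y^M])\le\frac2{N_0}.
\]
We can choose $N_0\le(S/\delta)^Ke^\Gamma$ so that both bounds are at most $\delta_1^2$. Then
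\begin{equation}\label{e:flat}
z\sum_v\tilde\mu(v)\,|\phi(v)-\bar\phi|\le e^{2\delta_1}\big(\sqrt z\,\delta_1+z\delta_1^2+z\delta_1\big)\le4\delta_1 .
\end{equation}

\emph{Step 4: the evidence.} Give the final state $v$ of a run the label $1$, $2$ or $3$, with probabilities proportional to the three terms of Eq.~\eqref{e:mix}. Label~$1$ has probability $z\sum_v\tilde\mu(v)\phi(v)$, and label~$2$ has probability $\bar\phi\ge\frac14$. By Eq.~\eqref{e:flat}, their ratio is within $16\delta_1$ of $z$. By Chebyshev's inequality, the label frequencies in $(S/\delta)^K$ independent runs give an estimate $\hat z$ with $|\hat z-z|\le20\delta_1<\frac14$, except with probability $\delta_1/(10S)$.

Begin with $s=e^{-3S}$, so that $e^{-6S}\le z\le1$. Double $s$ as long as $\hat z<\frac34$, for at most $10S$ rounds. While the estimates are accurate, we double only when $z<1$, so the assumption $z\le2$ is preserved. Except with probability $\delta_1$, we stop with $\frac12\le z\le2$ and $|\hat z/z-1|\le40\delta_1$. Together with Steps~1 and~2, this shows that $\hat Z=e^{-\Phi(u')}\hat z/s$ has relative error less than $\delta$, except with probability $4\delta_1$.

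\emph{Step 5: the sample.} For this final $s$, Eq.~\eqref{e:flat} shows that a fresh run has label~$1$ with probability at least $\frac18-4\delta_1\ge\frac1{10}$. Given this label, the state has law proportional to $\tilde\mu\phi$. Its total variation distance from $\tilde\mu$ is at most $\sum_v\tilde\mu(v)|\phi(v)/\bar\phi-1|\le32\delta_1$. Make $\lceil10\log(1/\delta_1)\rceil$ runs and take the first state $v$ with label~$1$. Draw $x$ from $\gamma$ conditioned on $B_v$, and return $u'+\sum_{k\le d}\sqrt{\lambda_k}\,x_ke_k$. If no run has label~$1$, which has probability at most $\delta_1$, return any point. The errors from all the steps add up to less than $\delta$, and at most $(S/\delta)^Ke^\Gamma$ evaluations have been used.
\end{proof}

It is natural to ask whether the polynomial factors in the two theorems matter. For a fixed prior they do not affect the leading term of the logarithm of the cost. When the eigenvalues decay algebraically, as they do for Mat\'ern priors, this term can be computed.

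\begin{corollary}\label{co:matern}
Fix $Q$, $\eps$ and $\delta$, and let $L\to\infty$. Then
\[
\log N_{\rm map}(\eps)\sim\log\Pi,\qquad\log N_{\rm samp}(\delta)\sim\log N_{\rm ev}(\delta)\sim\Gamma .
\]
If $\lambda_k\sim bk^{-p}$ with $b>0$ and $p>1$, then
\[
\log\Pi\sim p\Big(\frac{bL^2}{2\eps}\Big)^{1/p},\qquad\Gamma\sim\kappa_p\,(bL^2)^{1/(p+1)},
\]
where
\[
\kappa_p=(p+1)\max_{0<\beta<1}\ \beta\Big(\frac{1-\beta}2\Big)^{\frac1{p+1}}\Big(\int_0^1\frac{1-r^p}{1-\beta r^p}\,dr\Big)^{\frac p{p+1}} .
\]
\end{corollary}

\begin{proof}
The polynomial factors contribute $O(\log L)$ to the logarithms, and $\log\Pi/\log L\to\infty$ because all $\lambda_k$ are positive. For $\Gamma$ take $\beta=\frac12$. If $\theta\ge L$, then $F\ge L/8$. If $\theta<L$, then $\kl(\frac12,q_k)\ge\frac12\log(L\lambda_k/2)$ for every $k$. Hence $\Gamma/\log L\to\infty$, which proves the first assertion.

Both $\log\Pi$ and $\Gamma$ are nondecreasing in each $\lambda_k$. Changing finitely many eigenvalues changes them by $O(1)$; for $\Gamma$ this follows from Eq.~\eqref{e:dkl}. It therefore suffices to treat $\lambda_k=bk^{-p}$. The formula for $\log\Pi$ then follows from Stirling's formula. For $\Gamma$, write $\theta=bL^2x^{-p}$ with $x>0$. Integration by parts and Eq.~\eqref{e:dkl} give
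\[
J(\beta):=\int_0^1\kl(\beta,\beta r^p)\,dr=p\beta\int_0^1\frac{1-r^p}{1-\beta r^p}\,dr .
\]
The first integrand is decreasing in $r$ and is at most $p\log(1/r)$. So the sum in $F$ lies between $xJ(\beta)-p(1+(\log x)_+)$ and $xJ(\beta)$. Elementary minimization in $x$ gives
\[
\max_\beta\,\min_x\big\{\tfrac12\beta(1-\beta)bL^2x^{-p}+xJ(\beta)\big\}=\kappa_p(bL^2)^{1/(p+1)},
\]
which is thus an upper bound for $\Gamma$. The maximizing $\beta$ does not depend on $L$. For this $\beta$ and any $c>0$, the logarithmic correction is at most $c\,xJ(\beta)+O(1)$, uniformly in $x$. This gives the matching lower bound.
\end{proof}

For example, for the Brownian motion prior on $L^2(0,1)$ we have $\lambda_k=\pi^{-2}(k-\frac12)^{-2}$. The logarithm of the cost is then asymptotic to $(L/\pi)\sqrt{2/\eps}$ for a MAP estimator, and to $\kappa_2(L/\pi)^{2/3}$, with $\kappa_2\approx1.0$, for a posterior sample. The exponent obtained from the largest eigenvalue alone is $L^2/(2\pi^2)$.

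\section{Concluding remarks}
We have determined the worst-case cost of MAP estimation, posterior sampling and evidence estimation for Lipschitz potentials, up to polynomial factors, for every Gaussian prior on a Hilbert space. In all three problems a K-L method attains the optimal exponent, so neither adaptively chosen subspaces nor derivatives can improve it on this class. For algebraically decaying eigenvalues, a MAP estimator at fixed tolerance costs more than any power of the cost of a posterior sample as $L\to\infty$. This is a sharp function-space form of the separation between sampling and optimization found in finite dimensions in~\cite{he,ma}. We have not optimized the polynomial factors, and potentials with more structure, such as convex ones, can be far cheaper than the worst case.

\end{document}
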